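# Ensemble Sampling Needs Nearly Linearly Many Models, Even with a Bounded Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling explores by training $m$ models on persistently perturbed data and following a randomly chosen one in each round. In $d$-dimensional linear bandits with horizon $T$, an ensemble of size $O(d\log T)$ is sufficient. The known lower bound of $d/2$ relies on a continuum of actions, which leaves open whether small ensembles suffice when each round offers only a few. We show that they do not. There is an absolute constant $K$ such that, whenever $m\le cd/\log^4 d$, ensemble sampling has linear regret on a sequence of sets of at most $K$ actions that is fixed in advance. This holds for every polynomially bounded regularizer and perturbation scale. The proof builds an amplifier out of the algorithm's own decisions, which gives every member a bias of order nearly $m^{-1/2}$ using only logarithmically many coordinates. We also prove a nearly linear lower bound, with two actions per round, for optimism over the ellipsoid spanned by the ensemble.

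## 1. Introduction

Ensemble sampling (ES) is an incremental substitute for Thompson sampling (Lu & Van Roy, 2017), and the same principle underlies bootstrapped exploration in deep reinforcement learning (Osband et al., 2016). With linear rewards, it maintains $m$ ridge estimates
$$
\theta_t^j:=V_t^{-1}\Big(\gamma\sqrt\lambda\,\zeta^j+\sum_{i\le t}X_i\,(Y_i+\gamma\xi_i^j)\Big),\qquad V_t:=\lambda I+\sum_{i\le t}X_iX_i^\top, \tag{1}
$$
where $(X_i,Y_i)$ are past actions and rewards, $\lambda>0$ is the regularizer and $\gamma>0$ is the perturbation scale. The standard Gaussian perturbations $\zeta^j\in\mathbb R^d$ and $\xi_i^j\in\mathbb R$ are drawn once and then kept.

The cost of the method grows with $m$, so the basic question is how large $m$ must be. Janz et al. (2026) show that $O(d\log T)$ members suffice, and that $d/2$ members fail when the action set is the unit ball. On the ball, every action played stays in the span of the initial members. This argument does not apply when the algorithm chooses among a few prescribed actions.

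Several facts suggest that this case should be much easier. For a fixed set of $K$ actions, the guarantee of Lee & Oh (2024) uses order $K\log T$ members in any dimension. For changing finite sets, Ash et al. (2022) obtain valid bonuses from logarithmically many members when perturbations are redrawn, and they conjecture that redrawing is unnecessary. An environment that fixes its action sets in advance also cannot search for directions that the ensemble has missed.

We show that nearly $d$ members are needed all the same. We make three contributions:

- We prove that ES with $m\le cd/\log^4d$ has linear regret on a fixed sequence of action sets of bounded size (Theorem 3.1). At polynomial horizons, this determines the necessary ensemble size up to logarithmic factors.
- We construct an instance with $O(\log d)$ coordinates on which each member has bias $\Omega(1/(\sqrt m\log d))$, in units of its standard deviation, although it makes only a $1/m$ fraction of the decisions (Propositions 3.2 and 3.3).
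- We prove that reading the same ensemble as a confidence ellipsoid requires $\Omega(d/\log d)$ members for constant $\lambda\ge1$, already with two actions per round (Theorem 5.1).

Appendix A.1 discusses earlier work and the techniques that we borrow.

## 2. Preliminaries

We consider a linear contextual bandit with an unknown parameter $\theta^*\in\mathbb R^d$, $\|\theta^*\|\le1$. In round $t$, the learner picks $X_t$ from a finite subset $\mathcal X_t$ of the unit ball. It observes $Y_t=\langle X_t,\theta^*\rangle+s\,\xi^0_t$, where $s\in[0,1]$ and the $\xi_t^0$ are independent standard Gaussians. The regret is
$$
\mathrm{Reg}_T:=\sum_{t\le T}\max_{x\in\mathcal X_t}\langle x-X_t,\theta^*\rangle .
$$
An instance is *oblivious* if the sequence $(\mathcal X_t)$ is deterministic. Throughout, $L:=\log d$, and $c,C$ denote positive absolute constants that may change from line to line. We write $\Phi$ for the standard Gaussian distribution function.

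### 2.1. Ensemble sampling (ES)

In round $t$, ES draws $J_t$ uniformly from $[m]$ and plays
$$
X_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_{t-1}^{J_t}\rangle .
$$
Let $\hat\theta_t$ be the unperturbed ridge estimate. Define $S_t^j:=\sqrt\lambda\zeta^j+\sum_{i\le t}X_i\xi_i^j$ for $j\in[m]$, and $S_t^0:=\sum_{i\le t}X_i\xi_i^0$. Then (1) becomes
$$
\theta_t^j=\hat\theta_t+\gamma V_t^{-1}S^j_t=\theta^*+V_t^{-1}\big(\gamma S_t^j+sS_t^0-\lambda\theta^*\big). \tag{2}
$$

### 2.2. Optimism over the ensemble ellipsoid (EO)

The spread of an ensemble can also serve as a bonus (Chen et al., 2017). Let $U_t:=V_t^{-1}[S_t^1,\dots,S_t^m]\in\mathbb R^{d\times m}$. Optimism over the ellipsoid $\{\hat\theta_{t-1}+\gamma m^{-1/2}U_{t-1}z:\|z\|\le1\}$ gives the rule
$$
X_t\in\arg\max_{x\in\mathcal X_t}\Big\{\langle x,\hat\theta_{t-1}\rangle+\frac{\gamma}{\sqrt m}\,\|U_{t-1}^\top x\|\Big\}. \tag{3}
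$$

Both rules succeed with $O(d\log T)$ members. This follows from the argument of Janz et al. (2026). Since they state their result for ES with a fixed action set, we include the proof in Appendix A.8.

**Proposition 2.1.** *Let $T\ge d\ge2$, $\lambda=1$, $\gamma=C\sqrt{d\log T}$ and $m=\lceil Cd\log T\rceil$, with $C$ sufficiently large. On every instance, both ES and EO have expected regret $O((d\log T)^{3/2}\sqrt T)$.*

## 3. The Ensemble Size Barrier for ES

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $K,c,C>0$ with the following property. Let $d\ge2$, $\lambda,\gamma\in(0,d^{10}]$, $s\le\gamma/\sqrt d$ and*
$$
1\le m\le \frac{c\,d}{\log^4d}.
$$
*Then there are an oblivious instance with $|\mathcal X_t|\le K$ for all $t$, and a time $T_0\le Cd^2(1+\lambda+\gamma^2)$, such that with probability at least $1-1/d$, ES satisfies*
$$
\mathrm{Reg}_T\ge \frac{c\,(T-T_0)}{\log^{5/2}d}\qquad\text{for all }T\ge T_0 .
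$$

Noiseless rewards are allowed for every $\gamma$. Unit-variance noise is allowed when $\gamma\ge\sqrt d$, which includes the tuning of Proposition 2.1. At sufficiently large polynomial horizons, the ensemble size needed for $\tilde O(d^{3/2}\sqrt T)$ regret with $K$ actions per round is therefore $\tilde\Theta(d)$.

The proof splits the coordinates into $D\approx d/L$ independent blocks and creates a bias $b$ in one coordinate of each. Along the normalized sum of these coordinates, every member is shifted by $b\sqrt D$ standard deviations. Once this is much larger than $\sqrt L$, all members reject a good action.

A member decides only a $1/m$ fraction of the rounds, so one might expect $b\approx1/m$. Such a bias would be harmless for $m\gg\sqrt d$. The main task is to raise it to nearly $m^{-1/2}$.

### 3.1. The Block Model

A *block* is a set of coordinates with a distinguished coordinate vector $u$. Fix a precision level $n\ge2\lambda$ and put
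$$
N:=\lceil4n\rceil+d,\qquad \rho:=\lambda/n\le\tfrac12,\qquad \varepsilon:=L/\sqrt m .
$$
On the block, the true parameter is $(\gamma/\sqrt n)\,h\,u$ for a scalar $h$. We write $\mathbb E_h$ for the corresponding expectation.

The block begins with a *warm-up*. For each of its coordinate vectors $e$, the single action $\sqrt{(n-\lambda)/N}\,e$ is offered $N$ times. This leaves $V=nI$ on the block.

A list of *stages* follows. A stage consists of a length $\ell>0$ and a finitely supported distribution over finite sets of vectors of norm at most $2$. In each of $\lceil\ell N\rceil$ rounds, a set is drawn independently, multiplied by $\sqrt{n/N}\le1/2$, and offered. These draws will eventually be fixed by averaging.

Restricting to the block, we use the normalized variables
$$
P:=V/n,\qquad Z^j:=S^j/\sqrt n,\qquad \varphi^j:=(\sqrt n/\gamma)\,\theta^j .
$$
Choosing the vector $x$ in a stage adds $xx^\top/N$ to $P$. Every action we use is either a multiple of $u$ or orthogonal to $u$. Hence $u$ is always an eigenvector of $P$, and (2) reads
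$$
\varphi^j=h\Big(1-\frac{\rho}{P_{uu}}\Big)u+P^{-1}\Big(Z^j+\frac s\gamma Z^0\Big). \tag{4}
$$

The core of the paper is a *switch*: a block in which a change of order $\varepsilon$ in $h$ changes the final value of $P_{uu}$ by a constant.

**Proposition 3.2.** *There are absolute constants $K,C_0,c_0>0$ such that the following holds for all large $d$ and all $m\le d$. There are a number $0<w\le C_0\min\{1,\varepsilon\}$ and a block of dimension at most $C_0L$ with at most $C_0L$ stages. Each stage has length at most $C_0$ and offers sets of at most $K$ vectors. For all $n\in[2\lambda,d^{22}]$ and $s\le\gamma/\sqrt d$, at the end of the block we have $1\le P_{uu}\le C_0$ and*
$$
\mathbb E_{w}[1/P_{uu}]-\mathbb E_{-w}[1/P_{uu}]\ge c_0 .
$$

### 3.2. From a Switch to a Bias

The ensemble cannot distinguish a change in $h$ from a common shift of its target perturbations. A switch that reacts to $h$ must therefore react to the average of those perturbations. The next result quantifies the resulting bias.

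**Proposition 3.3.** *There are absolute constants $C_1,c_1>0$ such that the following holds in the setting of Proposition 3.2. Suppose that $n\ge C_1\lambda L^2$ and $m\le d/L^3$, and draw $h$ uniformly from $[-w,w]$. At the end of the block, each $\varphi_u^j$ has subgaussian norm at most $C_1$, and*
$$
\mathbb E[\varphi_u^j]\ge b:=\frac{c_1}{L\sqrt m}.
$$

The two propositions and Theorem 3.1 are proved in Appendices A.4–A.6.

## 4. Stage-based Construction of the Switch

Let $k$ be a large absolute constant, fixed in Lemma 4.2, and let $R:=\lceil L\rceil$. The block consists of $u$ and *pools* $r=0,\dots,R$. Pool $r$ has $2k$ coordinate vectors $a_1^r,\dots,a_k^r,b_1^r,\dots,b_k^r$. A pool stores a number as the difference between the precisions of its two halves. In every round, $l$ is drawn uniformly from $[k]$.

**Sensing stage:** The length is $3k$. We offer $\{u,a_l^0\}$ with probability $2/3$, and $\{b_l^0\}$ otherwise. This stores a number of order $-h$ in pool $0$.

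**Amplifier stages:** For $r=1,\dots,R$ in turn, we run a stage of length $2k$ that offers the $4k$ vectors
$$
\big\{\pm\tfrac13a_i^{r-1}+b_l^r:i\in[k]\big\}\ \cup\ \big\{\pm\tfrac13b_i^{r-1}+a_l^r:i\in[k]\big\}.
$$
The maximum of many Gaussians is very sensitive to their variance. ES therefore favors the less precise half of pool $r-1$ until the two halves are nearly level. Each play adds nine times as much precision to pool $r$ as to pool $r-1$, so the imbalance is passed on in enlarged form.

**Feedback stage:** We offer $\{u,a_1^R,-a_1^R\}$ for a small constant length $\ell_*\le1$, fixed in Appendix A.4. The number stored in pool $R$ now determines how often $u$ is sampled.

To analyze a stage, let $\mathcal I$ be the set of coordinates that it uses. The *marginal precision* on $\mathcal I$ is $Q:=((P^{-1})_{\mathcal I\mathcal I})^{-1}$. This is a Schur complement of $P$, and the stage changes only $P_{\mathcal I\mathcal I}$. Choosing $x$ therefore adds exactly $xx^\top/N$ to $Q$.

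Let $\mu(Q):=h(1-\rho/Q_{uu})u$ if $u\in\mathcal I$, and $\mu(Q):=0$ otherwise. Define $H(Q):=\mathbb E[xx^\top]$, where $x$ maximizes $\langle\cdot,\varphi\rangle$ over the stage's random set for an independent $\varphi\sim\mathcal N(\mu(Q),Q^{-1})$. The *flow* of the stage is
$$
\frac{dQ}{d\tau}=\ell\,H(Q),\qquad \tau\in[0,1]. \tag{5}
$$

**Lemma 4.1.** *Let $m\le d$, $|h|\le1$, $n\in[2\lambda,d^{22}]$ and $s\le\gamma/\sqrt d$. With probability at least $1-1/d$, the following holds in every stage. The final marginal precision is within $C\varepsilon$ of the endpoint of (5), started from the actual marginal precision at the beginning of that stage. The endpoint is also a Lipschitz function of the initial condition on bounded subsets of $\{Q\succeq I\}$. The constant $C$ depends only on $k$.*

Write $\Lambda(\alpha,\beta):=\alpha I_k\oplus\beta I_k$, and call $(\alpha-\beta)/2$ its *imbalance*.

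**Lemma 4.2.** *Let $c_*:=\Phi'(3)$. For a sufficiently large absolute constant $k$, the flow of an amplifier stage has the following properties.*

1. *Started from $\Pi\oplus I_{2k}$, for any $\Pi\succeq I$, it ends at $\Pi'\oplus\Lambda(2+z',2-z')$ for some matrix $\Pi'$ and some $|z'|\le1$.*
2. *If $\Pi=\Lambda(\alpha,\beta)$, with $\alpha,\beta\in[1,3]$ and imbalance $z\neq0$, then $z'$ has the sign of $z$ and $|z'|\ge\min\{4|z|,c_*\}$.*

The second part provides the gain. The first part shows that the output pool has the ideal form even when the input pool does not. Departures from this form therefore do not compound over the $R$ stages.

## 5. The Barrier for Ellipsoidal Bonuses

The bonus in (3) is unchanged when a member's perturbation changes sign, so a common shift does not defeat EO. However, each decision of EO depends on the whole ensemble. We use this to drive the bonus of a fixed direction to nearly zero while almost nothing is learned about it.

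**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $s=0$, $\lambda\ge1$, $0<\gamma\le d^{10}$ and $\lambda(m+L)\le cd/L$. Then there is an oblivious instance with $|\mathcal X_t|\le2$ on which, with probability at least $1-1/d$, EO satisfies $\mathrm{Reg}_T\ge(T-2d)/3$ for all $T$.*

The proof is in Appendix A.7.

## 6. Conclusion

Bounding the number of actions per round does not make small persistent ensembles sufficient for linear contextual bandits. At polynomial horizons, ES needs $\tilde\Theta(d)$ members even against an oblivious environment, and so does EO with a constant regularizer. The bias scales with the perturbations, so inflating them does not remove it.

The results have limits. The constant $K$ in Theorem 3.1 is enormous, and the theorem should be read asymptotically. It concerns a constant scale $\gamma$, and does not cover data-dependent scales, symmetrized or Gaussian-index sampling, or ensembles that are refreshed. We also leave open the exact size needed by ES with two actions per round, or with one fixed action set of polynomial size.

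## A. Appendix

Section A.1 places the results in context. Sections A.2–A.6 prove Theorem 3.1 and its ingredients, in order of dependence. Section A.7 proves the lower bound for EO, and Section A.8 proves the upper bound.

### A.1. Literature review

Work on **sufficient ensemble sizes** has steadily reduced the dependence on the horizon. The Bayesian analysis of Qin et al. (2022) needs a size linear in $T$. Janz et al. (2024) obtain $\tilde O(d^{5/2}\sqrt T)$ regret for a symmetrized ES with $O(d\log T)$ members. Li et al. (2025) obtain $\tilde O(d^{3/2}\sqrt T)$ regret at that size by sampling linear combinations of members, and Janz et al. (2026) obtain it for ES itself. Hwang & Oh (2026) reduce the size to $O(d\log d+d\log\log T)$ by refreshing the ensemble in epochs.

For **finite action sets**, Lee & Oh (2024) use order $K\log T$ members when the set is fixed. Theorem 3.1 rules out every bound of the form $f(K)\,\mathrm{polylog}(dT)$ when the sets change. Ash et al. (2022) use the maximum over members as a bonus, and analyze persistent perturbations only for multi-armed bandits. We address the same question of persistence for ES and EO, rather than for their particular bonus.

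The closest published **lower bound** that we know of is the unit-ball result of Janz et al. (2026). Theorem 3.1 replaces the ball by sets of bounded size, at the price of logarithmic factors and changing sets.

Several **proof techniques** come from earlier work. Hamidi & Bayati (2020) add up small biases over independent blocks to make uninflated Thompson sampling reject a good action, and Section A.6 follows that plan. Their bias lies in the shared estimate and is overcome by inflation, whereas ours lies in the perturbations. The bias of a mean with a random sample size, and its link to the reciprocal of that size, are classical (Whitehead, 1986; see Nie et al., 2018, and Shin et al., 2019, for bandits). Lemma 4.1 combines the stack model of rewards (Lattimore & Szepesvári, 2020) with the differential equation method (Darling & Norris, 2008). The main new ingredient is the amplifier, together with its use to obtain a bias of order nearly $m^{-1/2}$.

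### A.2. Proof for Lemma 4.1

Constants in this proof depend only on $k$. Each coordinate is used in at most two stages, and each stage adds a matrix of bounded norm. Thus $I\preceq P\preceq CI$ after the warm-up, and the same bounds hold for every marginal precision.

The Gaussian density is locally Lipschitz in $L^1$ as a function of its mean and positive definite covariance. Hence $H$ is Lipschitz on bounded subsets of $\{Q\succeq I\}$, uniformly over $|h|\le1$ and $\rho\le1/2$. Since $0\preceq H\preceq4I$, the flow stays in such a set and is unique. Grönwall's inequality gives Lipschitz dependence on the initial condition.

**Stacks.** For each stage and each vector $x$ that it can offer, draw in advance an independent sequence of $\mathcal N(0,I_{m+1})$ vectors. When $x$ is played in that stage, use the next unused entry as $(\xi^0_t,\dots,\xi_t^m)$. This does not change the law of the run. We refer to these sequences, together with the $\zeta^j$ and the warm-up noise, as the stacks.

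Given the stacks, $P$, $Z^j$ and $\varphi^j$ are functions of the vector $\nu$ of play counts. There are $O(L)$ counts, each at most $3kN\le d^{O(1)}$. So there are $\exp(O(L^2))$ possible vectors $\nu$.

For fixed $\nu$, the vectors $Z^1(\nu),\dots,Z^m(\nu)$ are independent with law $\mathcal N(0,P(\nu))$. They are also independent of $Z^0(\nu)\sim\mathcal N(0,P(\nu)-\rho I)$. In particular, ties between distinct actions have probability zero.

**Reward noise.** The vector $P(\nu)^{-1}Z^0(\nu)$ has dimension $O(L)$ and covariance at most $I$. By Gaussian concentration and a union bound, its norm is at most $CL$ for all $\nu$, except with probability $1/(3d)$. Since $s/\gamma\le m^{-1/2}$, its contribution to (4) then has norm at most $C\varepsilon$.

**Choices of the members.** Fix $\nu$ and condition on $Z^0(\nu)$. The vectors $\varphi^j(\nu)$ are then independent and identically distributed. When the preceding bound holds, their law on $\mathcal I$ is within $C\varepsilon$ of $\mathcal N(\mu(Q),Q^{-1})$ in total variation.

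For a given offered set and a given vector in it, apply Hoeffding's inequality to the fraction of members choosing that vector. It deviates from its conditional mean by more than $C\varepsilon$ with probability at most $2e^{-2C^2L^2}$. For large $C$, a union bound over $\nu$, stages, sets and vectors has total failure probability at most $1/(3d)$.

On these events, the conditional mean of $x_tx_t^\top$, given the stacks and the past, is $H(Q_{t-1})+O(\varepsilon)$ in every round. Here $x_t$ is the vector chosen in round $t$.

**Sampling noise.** Given the stacks, the differences between $x_tx_t^\top$ and its conditional mean form a bounded martingale difference sequence. Apply the maximal Azuma inequality to each entry in each stage. Except with probability $1/(3d)$, all partial sums within a stage have norm at most $C\sqrt{NL}$. This is at most $CN\varepsilon$, because $N\ge m$.

Counting $t$ from the start of a stage, we obtain
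$$
\Big\|Q_t-Q_0-\frac1N\sum_{i<t}H(Q_i)\Big\|\le C\varepsilon\qquad\text{for all }t\le\lceil\ell N\rceil .
$$
The flow at time $t/(\ell N)$ satisfies the same relation with error $O(1/N)$. The discrete Grönwall inequality now gives the claim, since rounding $\ell N$ also costs only $O(1/N)=O(\varepsilon)$. ∎

### A.3. Proof for Lemma 4.2

**Part 1.** Suppose that $Q=\Pi\oplus\Lambda(\alpha',\beta')$. The mean $\mu(Q)$ is zero. Negating all coordinates of the input pool preserves both the Gaussian law and each offered set. So the block of $H(Q)$ between the two pools vanishes.

Each vector contains exactly one output coordinate, and the probability of choosing either side of the union does not depend on $l$. Thus the output block of $H(Q)$ is $\Lambda(p/k,(1-p)/k)$, where $p$ is the probability of choosing a vector that contains $a_l^r$.

Hence $H$ maps matrices of the form $\Pi\oplus\Lambda(\alpha',\beta')$ to matrices of that form. By uniqueness, the flow stays in this linear space. With $y(\tau):=\int_0^\tau(2p-1)$ and $\ell=2k$, we get
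$$
\alpha'(\tau)=1+\tau+y(\tau),\qquad\beta'(\tau)=1+\tau-y(\tau).
$$
This proves the first part, with $z'=y(1)$.

**Part 2.** Each vector also contains exactly one input coordinate. By symmetry within each half, the input block remains of the form $\Lambda(\alpha(\tau),\beta(\tau))$, where
$$
\alpha(\tau)=\alpha+\frac{\tau-y(\tau)}9,\qquad\beta(\tau)=\beta+\frac{\tau+y(\tau)}9 .
$$
Its imbalance is $z(\tau)=z-y(\tau)/9$. Input precisions stay in $[1,4]$, and output precisions stay in $[1,3]$. We claim that, for large $k$,
$$
2p-1\ge\min\{8z(\tau),c_*\}\qquad\text{whenever }z(\tau)>0. \tag{6}
$$

Let $M,M'$ be independent, each the maximum absolute value of $k$ independent standard Gaussians. Put $\sigma_a:=\alpha(\tau)^{-1/2}$ and $\sigma_b:=\beta(\tau)^{-1/2}$, and let $\varsigma^2:=1/\alpha'(\tau)+1/\beta'(\tau)\in[2/3,2]$. Then
$$
p=\mathbb E\,\Phi\Big(\frac{\sigma_bM'-\sigma_aM}{3\varsigma}\Big)=\mathbb E\,\Phi(A+B),
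$$
where
$$
A:=\frac{(\sigma_a+\sigma_b)(M'-M)}{6\varsigma},\qquad B:=\frac{(\sigma_b-\sigma_a)(M+M')}{6\varsigma}.
$$
Exchanging $M$ and $M'$ shows that $1-p=\mathbb E\,\Phi(A-B)$. Therefore
$$
2p-1=\mathbb E\big[\Phi(A+B)-\Phi(A-B)\big].
$$
The mean value theorem gives $\sigma_b-\sigma_a\ge z(\tau)/8$. In particular, $B\ge0$ and the integrand is nonnegative.

Let $\bar M:=\mathbb EM$, which tends to infinity with $k$. The Gaussian Poincaré inequality gives $\operatorname{Var}M\le1$. With probability at least $9/16$, both $M$ and $M'$ thus lie within $2$ of $\bar M$. On this event,
$$
|A|\le2,\qquad B\ge z(\tau)(\bar M-2)/34,
$$
and the integrand is at least $2c_*\min\{B,1\}$. Consequently
$$
2p-1\ge c_*\min\{z(\tau)(\bar M-2)/34,\ 1\}.
$$
Fixing $k$ so that $c_*(\bar M-2)/34\ge8$ proves (6).

Now let $z>0$ and $y_*:=\min\{4z,c_*\}$. Whenever $y(\tau)\le y_*$, we have $z(\tau)\ge z/2$, so (6) gives $dy/d\tau\ge y_*$. Since $y(0)=0$, it follows that $y(\tau)\ge y_*\tau$ on $[0,1]$. Hence $z'\ge y_*$. The case $z<0$ follows by exchanging the two halves of both pools. ∎

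### A.4. Proof for Proposition 3.2

From now on $k$ is fixed, so constants that depend on it are absolute. We take $K=4k$ and distinguish two cases, using a small absolute constant $\varepsilon_0$ chosen below.

**Case $\varepsilon\le\varepsilon_0$.** We use the stages of Section 4 and work on the event of Lemma 4.1. Let $\Pi_r$ be the marginal precision of pool $r$ at the end of the first stage that uses it.

*Sensing.* The flow starts at $I$ and stays diagonal, with a common value $\alpha(\tau)$ on the coordinates $a_l^0$. When $\{u,a_l^0\}$ is offered, the flow chooses $a^0_l$ with probability
$$
q(\tau)=\Phi\bigg(-\frac{h\,(1-\rho/Q_{uu})}{\sqrt{1/Q_{uu}+1/\alpha(\tau)}}\bigg).
$$
At the endpoint, pool $0$ has precision $\Lambda(\alpha_0,\beta_0)$, with $\alpha_0=1+2\int_0^1q$ and $\beta_0=2$. Moreover,
$$
Q_{uu}=1+2k\int_0^1(1-q)=1+k+O(|h|).
$$
For $|h|\le1$, we have $|q-1/2|\ge\Phi(|h|/\sqrt8)-1/2\ge|h|/8$. The imbalance $z_0$ therefore has the sign of $-h$, and $|z_0|\ge|h|/8$. By Lemma 4.1, $\Pi_0$ is within $C\varepsilon$ of $\Lambda(\alpha_0,\beta_0)$.

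*Amplification.* Before amplifier stage $r$, pool $r$ has only been warmed up. The stage therefore starts from exactly $\Pi_{r-1}\oplus I_{2k}$. By Lemma 4.2(1), its flow ends at a block diagonal matrix with output block
$$
\Lambda(\alpha_r,\beta_r):=\Lambda(2+z_r,2-z_r),\qquad |z_r|\le1 .
$$
Schur complements are Lipschitz on $\{I\preceq Q\preceq CI\}$, so Lemma 4.1 gives
$$
\|\Pi_r-\Lambda(\alpha_r,\beta_r)\|\le C\varepsilon. \tag{7}
$$
This step does not use (7) for $r-1$, so the constant is independent of $r$.

Next, compare this flow with the one started from $\Lambda(\alpha_{r-1},\beta_{r-1})\oplus I_{2k}$. By (7), the initial conditions differ by $O(\varepsilon)$. The output imbalances therefore differ by at most $C_2\varepsilon$, where $C_2\ge1$ is an absolute constant valid for all $|h|\le1$. If $z_{r-1}>0$, Lemma 4.2(2) yields
$$
z_r\ge\min\{4z_{r-1},c_*\}-C_2\varepsilon .
$$

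Set $w:=8C_2\varepsilon$ and require $C_2\varepsilon_0\le c_*/2$, which also ensures $w\le1$. For $h=-w$, we have $z_0\ge C_2\varepsilon$. By induction,
$$
z_r\ge\min\{3z_{r-1},c_*/2\}\ge C_2\varepsilon .
$$
Since $3^R\varepsilon\ge d\varepsilon\ge1$, we conclude that $\alpha_R\ge2+c_*/2$. In the same way, $h=w$ gives $\alpha_R\le2-c_*/2$.

*Feedback.* The amplifier stages do not change $P_{uu}$. For $h=\pm w$, the last stage thus starts from a diagonal marginal precision with entries $1+k+O(\varepsilon)$ and $\alpha_R+O(\varepsilon)$.

At precision $\operatorname{diag}(v,\alpha)$, the flow chooses $u$ with probability $f(v,\alpha)+O(w)$, where
$$
f(v,\alpha):=\frac1\pi\arctan\sqrt{\alpha/v}.
$$
This function is smooth and strictly increasing in $\alpha$. Put $f_\pm:=f(1+k,2\pm c_*/2)$, so that $f_+>f_-$. Each diagonal entry moves by at most $\ell_*$ along the flow. By Lemma 4.1, the final precision satisfies
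$$
\begin{aligned}
P_{uu}&\ge1+k+\ell_*f_+-C(\ell_*^2+\varepsilon)&&\text{if }h=-w,\\
P_{uu}&\le1+k+\ell_*f_-+C(\ell_*^2+\varepsilon)&&\text{if }h=w,
\end{aligned}
$$
with $C$ independent of $\ell_*$.

Choose $\ell_*$, and then $\varepsilon_0$, so that $C(\ell_*^2+\varepsilon_0)\le\ell_*(f_+-f_-)/4$. The two bounds are then separated by a positive absolute constant. Each holds with probability at least $1-1/d$, and $1\le P_{uu}\le C$ always. This proves the claim for large $d$.

**Case $\varepsilon>\varepsilon_0$.** Let the block consist of $u$ alone, with one stage of length $1$ that offers $\{-u,0\}$. Take $w=20$, which is at most $C_0\min\{1,\varepsilon\}$ for large $C_0$. After $\nu$ plays of $-u$, we have $P_{uu}=1+\nu/N$.

In the stack model, $Z^j(\nu)+(s/\gamma)Z^0(\nu)$ is a martingale in $\nu\le N$, with final variance at most $4$. By Kolmogorov's inequality, its absolute value stays below $10$ with probability at least $0.96$. On that event, (4) shows that $\varphi_u^j$ has the sign of $h=\pm w$ at every count.

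The index $J_t$ is independent of the stacks. So the final count satisfies $\mathbb E_w[\nu/N]\le0.04$ and $\mathbb E_{-w}[\nu/N]\ge0.96$. It follows that $\mathbb E_w[1/P_{uu}]\ge0.96$ and $\mathbb E_{-w}[1/P_{uu}]\le0.54$. ∎

### A.5. Proof for Proposition 3.3

Let $F:=1/P_{uu}\in(0,1]$ at the end of the block. For each round of the block, including the warm-up, put
$$
\chi_t:=\langle X_t,u\rangle/\sqrt n,\qquad\tilde\xi_t^j:=\xi_t^j+h\chi_t .
$$
The target of member $j$ is $Y_t+\gamma\xi_t^j=s\xi_t^0+\gamma\tilde\xi_t^j$. The action sequence is therefore a function of the offered sets and of $(J_t,\zeta^j,\xi_t^0,\tilde\xi_t^j)$, and this function does not depend on $h$.

Given the past and $X_t$, the variables $\tilde\xi_t^j$ are independent with law $\mathcal N(h\chi_t,1)$. The likelihood ratio of these data with respect to $h=0$ is thus
$$
\exp\Big(\sum_{j=1}^m\sum_t\big(h\chi_t\tilde\xi_t^j-h^2\chi_t^2/2\big)\Big).
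$$
There are finitely many rounds and the $\chi_t$ are bounded, so we may differentiate under the expectation:
$$
\frac{d}{dh}\mathbb E_h[F]=\sum_{j=1}^m\mathbb E_h\Big[F\sum_t\chi_t\xi_t^j\Big].
$$
Averaging over $h\in[-w,w]$ and applying Proposition 3.2 gives
$$
\frac1m\sum_{j=1}^m\mathbb E\Big[F\sum_t\chi_t\xi_t^j\Big]\ge\frac{c_0}{2wm}\ge\frac{c_0}{2C_0L\sqrt m}. \tag{8}
$$

By (4),
$$
\varphi_u^j=h-\rho hF+F\Big(\sqrt\rho\,\zeta_u^j+\sum_t\chi_t\xi_t^j+\frac s\gamma Z_u^0\Big).
$$
The members are exchangeable, so we may average this identity over $j$ before taking expectations. We have $\mathbb Eh=0$, $\mathbb E|m^{-1}\sum_j\zeta_u^j|\le m^{-1/2}$ and $\mathbb E(Z_u^0)^2\le C_0$. Together with (8), these give
$$
\mathbb E[\varphi_u^j]\ge\frac{c_0}{2C_0L\sqrt m}-\frac{\rho\,C_0L}{\sqrt m}-\sqrt{\frac\rho m}-\sqrt{\frac{C_0}d}.
$$
Recall that $\rho\le1/(C_1L^2)$ and $d\ge mL^3$. For large $C_1$ and $d$, the last three terms sum to at most half of the first. This proves the bias bound.

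Finally, $Z_u^j$ and $Z_u^0$ are martingales with conditionally Gaussian increments, whose conditional variances sum to at most $C_0$. Both are therefore subgaussian with variance proxy $C_0$. The inequality $|\varphi_u^j|\le C_0+|Z_u^j|+|Z_u^0|$ gives the bound on the subgaussian norm. ∎

### A.6. Proof for Theorem 3.1

By decreasing the constant $c$ in the theorem, we may assume that $d$ is large.

**The instance.** Reserve one coordinate vector $e_0$. Divide the other coordinates into as many copies of the block of Proposition 3.2 as fit. Their number is $D=\Omega(d/L)$, and we call their distinguished vectors $u_1,\dots,u_D$. Set
$$
n:=\max\{C_1\lambda L^2,\ 4\gamma^2Dw^2\}\le d^{22}.
$$
Draw $h_1,\dots,h_D$ independently and uniformly from $[-w,w]$, and let
$$
\theta^*:=\frac12e_0+\frac\gamma{\sqrt n}\sum_{g=1}^Dh_gu_g .
$$
Then $\|\theta^*\|^2\le1/2$.

Run the blocks one after another. If $\gamma^2>\lambda$, also offer the single action $\sqrt{(\gamma^2-\lambda)/\lceil\gamma^2\rceil}\,e_0$ for $\lceil\gamma^2\rceil$ rounds. The total number of rounds is
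$$
T_0=O(dN+\gamma^2)=O\big(d^2(1+\lambda+\gamma^2)\big).
$$
The matrix $V$ stays block diagonal, and decisions in a block depend only on the randomness of that block. The blocks are thus independent and identically distributed.

**All members are pessimistic in one direction.** Let $v:=-D^{-1/2}\sum_gu_g$. By Proposition 3.3 and Hoeffding's inequality for subgaussian variables, for each $j$,
$$
\mathbb P\Big(\sum_g\varphi^j_{u_g}\le\frac{Db}2\Big)\le\exp\big(-\Omega(Db^2)\big).
$$
Since $Db^2=\Omega(d/(mL^3))$, this is at most $d^{-3}$ when the constant in the theorem is small enough. Put $\omega:=\min\{1,\gamma/\sqrt\lambda\}$. Outside the exceptional event,
$$
-\langle v,\theta_{T_0}^j\rangle\ge\frac{\gamma\sqrt D\,b}{2\sqrt n}=\min\bigg\{\frac{\gamma\sqrt D\,b}{2\sqrt{C_1\lambda}\,L},\ \frac b{4w}\bigg\}\ge\frac{c_2\,\omega}{L^2}
$$
for an absolute constant $c_2\in(0,1]$. Here we used $\sqrt D\,b\ge1$ and $b/w\ge c_1/(C_0L^2)$.

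The variable $\langle e_0,\theta_{T_0}^j\rangle$ is Gaussian, with mean in $[0,\omega/2]$ and variance at most $2\omega^2$. It is therefore at most $5\omega\sqrt L$, except with probability $d^{-3}$. Define
$$
\eta:=\frac{c_2}{6L^{5/2}},\qquad x^*:=\frac{v+\eta e_0}2 .
$$
Except with probability $2md^{-3}$, we have $\langle x^*,\theta_{T_0}^j\rangle<0$ for every $j$.

**The rejected action is good.** The quantity $\langle v,\theta^*\rangle$ is a sum of $D$ independent centered terms, each bounded in absolute value by $1/(2D)$. Hoeffding's inequality gives
$$
\mathbb P\big(\langle v,\theta^*\rangle<-\eta/4\big)\le\exp(-D\eta^2/8)\le d^{-3}.
$$
Outside this event, $\langle x^*,\theta^*\rangle\ge\eta/8$.

**Linear regret.** After round $T_0$, offer $\{x^*,0\}$ forever. With probability at least $1-(2m+1)d^{-3}\ge1-1/d$, all the preceding bounds hold. Every member then chooses $0$, which leaves the ensemble unchanged. Hence $\mathrm{Reg}_T\ge\eta(T-T_0)/8$ for all $T\ge T_0$.

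The offered sets and the $h_g$ were drawn independently of the algorithm's randomness and of the reward noise. By averaging, some fixed realization of them satisfies the same probability bound. This realization is the required oblivious instance. ∎

### A.7. Proof for Theorem 5.1

Again we may assume that $d$ is large. Use coordinate vectors $e_0,e_1,u_1,u_2,\dots$, and let $\theta^*:=(e_0+2e_1)/3$. Put
$$
m':=m+L,\qquad\kappa:=\frac1{2\sqrt\lambda},\qquad\iota:=\frac1{2000},\qquad M:=\Big\lceil\frac{2m'}{\iota\kappa^2}\Big\rceil\le\frac{3m'}{\iota\kappa^2}.
$$
We track $\Psi:=U^\top e_1\in\mathbb R^m$ and $\sigma^2:=e_1^\top V^{-1}e_1$.

**One round.** In round $t$, offer $\{\eta_te_1\pm u_t/2\}$, where $\eta_t>0$ is chosen below. The coordinate $u_t$ has not been used, so both actions have the same estimated mean. Their bonuses are proportional to $\|\eta_t\Psi\pm\kappa\zeta\|$, where $\zeta:=(\langle\zeta^j,u_t\rangle)_{j\le m}$ is a fresh standard Gaussian vector. EO thus picks the sign $\pm$ equal to $\operatorname{sign}\langle\Psi,\zeta\rangle$.

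With $\xi:=(\xi_t^j)_{j\le m}$, the Sherman–Morrison formula gives
$$
\Psi\leftarrow(1-g\eta_t)\Psi+gG_t,\qquad\sigma^2\leftarrow(1-g\eta_t)\sigma^2,
$$
where
$$
g:=\frac{\eta_t\sigma^2}{1+\eta_t^2\sigma^2+\kappa^2},\qquad G_t:=\xi-\kappa\operatorname{sign}(\langle\Psi,\zeta\rangle)\,\zeta .
$$
In particular, $\sigma^2$ evolves deterministically.

The variables $W_t:=\langle\Psi,G_t\rangle/\|\Psi\|$ are independent, each distributed as $g_1-\kappa|g_2|$ for independent standard Gaussians $g_1,g_2$. They have mean at most $-3\kappa/4$ and subgaussian variance proxy $5/4$.

**The schedule.** Phase $p=0,1,\dots$ has $M$ rounds, with radius and gain
$$
r_p:=3\cdot2^{-p}\sqrt{m'/\lambda},\qquad g:=\iota\kappa r_p/m'.
$$
As long as $\lambda\sigma^2\ge0.9$, the intermediate value theorem provides $\eta_t\le2\lambda g\le1/2$ that realizes this gain. Each round reduces $\lambda\sigma^2$ by at most $2\lambda g^2$. The total reduction is at most
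$$
\sum_p6\iota\lambda r_p^2/m'\le72\iota<0.1 ,
$$
so $\lambda\sigma^2\ge0.9$ throughout, and the schedule is well defined and deterministic.

We stop before the first phase $p$ with $\gamma r_p/\sqrt m\le1/10$. This takes $O(L)$ phases, and hence $O(\lambda m'L)\le d-2$ rounds and fresh coordinates.

**The bonus collapses.** By Gaussian concentration and a union bound, the following hold together with probability at least $1-1/d$:

- Initially, $\|\Psi\|\le r_0$.
- In every round, $\|G_t\|\le4\sqrt{m'}$.
- On every interval of at most $M$ rounds, $\sum_t(W_t-\mathbb EW_t)\le\sqrt{10ML}$.

Suppose that a phase with radius $r$ starts from $\|\Psi\|\le r$. In a round with $\|\Psi\|\ge r/4$, let $A:=(1-g\eta_t)\|\Psi\|\ge r/8$. The new norm is
$$
\sqrt{A^2+2AgW_t+g^2\|G_t\|^2}\le A+gW_t+\frac{g^2\|G_t\|^2}{2A}\le\|\Psi\|+g(W_t+64\iota\kappa).
$$
Over $i$ consecutive rounds of this kind, the norm therefore changes by at most
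$$
-g\kappa i/2+g\sqrt{10ML}\le-g\kappa i/2+r\sqrt{30\iota}\le-g\kappa i/2+r/8 .
$$

If all $M$ rounds are of this kind, then $g\kappa M/2\ge r$, and the final norm is at most $r/8$. Otherwise, consider the last round that starts below $r/4$. It raises the norm by at most $4g\sqrt{m'}\le r/8$, and the remaining rounds add at most $r/8$. In both cases the phase ends with $\|\Psi\|\le r/2$. By induction, the final bonus of $e_1$ is at most $1/10$.

**Linear regret.** Since $\hat\theta=\theta^*-\lambda V^{-1}\theta^*$, we have $\langle e_1,\hat\theta\rangle=\frac23(1-\lambda\sigma^2)\le1/15$. The index of $e_1$ in (3) is thus at most $1/6$.

Now offer $\{e_0\}$ for $\lceil3\lambda\rceil$ rounds, after which the index of $e_0$ is always at least $1/4$. At most $2d$ rounds have elapsed. From then on, offer $\{e_0,e_1\}$. Playing $e_0$ does not change the index of $e_1$, so EO chooses $e_0$ forever and loses $1/3$ per round. ∎

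### A.8. Proof for Proposition 2.1

We follow Janz et al. (2026), with the optimism argument of Abeille & Lazaric (2017). For $\lambda=1$, the inequality of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $t\le T$,
$$
\Big\|\sum_{i\le t}X_i\xi_i^j\Big\|_{V_t^{-1}}^2\le2\log(1/\delta)+d\log(1+T).
$$
Apply it to $j=0,\dots,m$, and bound each $\|\zeta^j\|$ by Gaussian concentration. With probability at least $1-1/T$, for all $t\le T$ and $j\in[m]$,
$$
\|\hat\theta_t-\theta^*\|_{V_t}\le\Gamma,\qquad\|S_t^j\|_{V_t^{-1}}\le\Gamma,\qquad\Gamma=O\big(\sqrt{d\log T+\log m}\big).
$$

Fix a unit vector $v$. The process $(v^\top S_t^j)_{j\le m}$ is a sum of independent standard Gaussian vectors with predictable scalar coefficients. By the embedding theorem of Janz et al. (2026), on an extended probability space it equals a standard $m$-dimensional Brownian motion read at the times $\|v\|^2_{V_t}\in[1,1+T]$.

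On an interval $[a,2a]$, each coordinate stays above $2\sqrt{2a}$ with an absolute probability $q>0$, independently of the others. At least $qm/2$ coordinates do so, except with probability $e^{-qm/8}$.

Take a union bound over dyadic intervals and over a net of the unit sphere with mesh $1/((\Gamma+2)\sqrt{1+T})$. For our choice of $m$, the failure probability is at most $1/T$. If $v$ is the net point closest to a unit vector $v'$, and $v^\top S_t^j\ge2\|v\|_{V_t}$, then
$$
v'^\top S_t^j\ge2\|v'\|_{V_t}-(\Gamma+2)\|v-v'\|_{V_t}\ge\|v'\|_{V_t}.
$$
Taking $v'$ proportional to $V_t^{-1}x$, we find that for every $x$ and $t$, at least $qm/2$ members satisfy $\langle x,V_t^{-1}S_t^j\rangle\ge\|x\|_{V_t^{-1}}$. For large $C$, we also have $\gamma\ge\Gamma\sqrt{2/q}$. Put $B:=\Gamma(1+\gamma)$.

For EO, the index of every action is then at least its true mean. The regret in round $t$ is therefore at most $B\|X_t\|_{V_{t-1}^{-1}}$.

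For ES, let $x^j$ be the choice of member $j$, and let $x^\circ$ be an optimal action. At least $qm/2$ members satisfy $\langle x^j,\theta^j\rangle\ge\langle x^\circ,\theta^*\rangle$. For such a member $j$ and any member $i$,
$$
\langle x^\circ-x^i,\theta^*\rangle\le\langle x^j,\theta^j-\theta^i\rangle+\langle x^i,\theta^i-\theta^*\rangle\le2B\|x^j\|_{V_{t-1}^{-1}}+B\|x^i\|_{V_{t-1}^{-1}}.
$$
Average over these $j$ and over all $i$. The conditional expected regret is at most $(1+4/q)B$ times the conditional mean of $\|X_t\|_{V_{t-1}^{-1}}$.

The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives $\sum_t\|X_t\|_{V_{t-1}^{-1}}\le\sqrt{2dT\log(1+T)}$. The failure events contribute $O(1)$ to the expected regret. Since $B=O(d\log T)$, the bound follows for both rules. ∎
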